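\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmnum}{Theorem}
\newtheorem{cornum}{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\trianglelefteq}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Sharp Perturbation Bounds for CUR]{Sharp Perturbation Bounds for CUR Approximations in All Unitarily Invariant Norms}
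\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article studies rank $k$ CUR approximations of a low-rank matrix observed with noise of any size. For arbitrary columns and rows, we construct a middle matrix for which the error is dominated, one singular value at a time, by the direct sum of three unavoidable errors. This gives a sharp perturbation bound in all unitarily invariant norms at once. We then determine the best error that selection of columns and rows can guarantee, for every such norm and every noise spectrum, up to a constant factor in the number selected. In particular, relative error $1+\eps$ in the Schatten $p$--norm takes $\Theta(k/\eps)$ columns and rows for $1\le p\le 2$, and $\Theta(n^{1-2/p}(k/\eps)^{2/p})$ for fixed $p>2$. Finally, we show that suitable selection removes the small-noise hypothesis from the perturbation theorem of Hamm and Huang while keeping their middle matrix, and gives a constant of optimal order.
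\end{abstract}

\maketitle

\section{Introduction}

Data matrices are often close to having low rank, and a low-rank model is easier to interpret when it is built from the data itself \cite{MD}. A \textit{CUR approximation} is such a model. It has the form $CZR$, where $C$ consists of columns of the given matrix, $R$ consists of rows, and $Z$ is a small matrix which we call the \textit{core}. If $U$ is the intersection of $C$ and $R$ in a matrix $A$, then $A=CU^\dagger R$ exactly when $\rank(U)=\rank(A)$ \cite{HH19}.

In practice one sees $\tilde A=A+E$, where $A$ has rank $k$ and $E$ is noise, and one must work with the submatrices $\tilde C,\tilde U,\tilde R$ of $\tilde A$. Hamm and Huang \cite{HH19} analyzed this situation in a general class of unitarily invariant norms. Their estimate involves the norms $\kappa_I,\kappa_J\geq1$ of the pseudoinverses of the selected parts of the singular vectors of $A$. It states that if the noise is small compared with $\sigma_k(U)$, then
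\begin{equation}\label{EQ:HH}
\|A-\tilde C\tilde U_k^\dagger\tilde R\|\le(\kappa_I+\kappa_J+6\kappa_I\kappa_J)\|E\|+\text{terms of second order in }E.
\end{equation}
For an $n\times n$ matrix and $O(k)$ columns and rows of maximal volume, their bound on $\kappa_I\kappa_J$ has order $n$.

Our aim is to find the correct form of such an estimate. Three things limit the accuracy of a CUR approximation: its rank, its columns, and its rows. The usual arguments add the three losses by the triangle inequality. We show that for a suitable core they combine only as a \textit{direct sum}. In particular, the selected columns and rows add at most $2k$ singular values to the error of the truncated SVD, and do not enlarge the others. This statement is precise enough to determine, up to a constant factor, how many columns and rows are needed in any unitarily invariant norm.

\section{Main Results}

We summarize the results here and refer to the later sections for complete statements. Write $B\dom B'$ if $\sigma_j(B)\le\sigma_j(B')$ for all $j$, and write $B_k$ for the truncated SVD of $B$ of order $k$. The relation $B\dom B'$ implies $\|B\|\le\|B'\|$ in every unitarily invariant norm.

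\subsection{Perturbation Bounds for Arbitrary Columns and Rows}

\begin{thmnum}[Theorem \ref{THM:Sum}]\label{THM:IntroA}
Let $\tilde C$ and $\tilde R$ be any column and row submatrices of any matrix $\tilde A$. For every $k$ there is a core $Z$ of rank at most $k$ such that
\[
\tilde A-\tilde CZ\tilde R\ \dom\ (\tilde A-\tilde A_k)\oplus(\tilde A-\tilde C\tilde C^\dagger\tilde A)_k\oplus(\tilde A-\tilde A\tilde R^\dagger\tilde R)_k .
\]
\end{thmnum}

Each summand is a lower bound for the error of every core of rank at most $k$. Their direct sum is attained in the limit, in every norm (Example \ref{EX:Sum}).

\begin{cornum}[Corollary \ref{COR:PB}]\label{COR:IntroA}
If $\tilde A=A+E$ and $\rank(U)=\rank(A)=k$, then for noise of any size this core satisfies
\[
\|A-\tilde CZ\tilde R\|\le\|E\|+\|E\oplus\kappa_IE_k\oplus\kappa_JE_k\|.
\]
\end{cornum}

Compared with \eqref{EQ:HH}, the hypothesis on $E$, the second order terms, and the product $\kappa_I\kappa_J$ are gone. In the spectral norm the constant is $1+\max\{\kappa_I,\kappa_J\}$. The price is that $Z$ depends on all of $\tilde A$. A change of core is necessary, since for arbitrary index sets the core $\tilde U_k^\dagger$ does incur the product (Example \ref{EX:Kappa}).

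\subsection{Optimal Column and Row Selection}

The effect of selection is governed by the quantity
\[
\tau_h(E):=\frac{\|E-E_h\|_F}{\sqrt h}.
\]

\begin{thmnum}[Theorems \ref{THM:Upper} and \ref{THM:Lower}]\label{THM:IntroB}
Let $h\geq k$.
\begin{enumerate}[(i)]
\item If $\tilde A=A+E$ and $\rank(A)\le k$, then there are at most $256h$ columns, at most $256h$ rows, and a core of rank at most $k$ such that, in every unitarily invariant norm,
\[
\|\tilde A-\tilde CZ\tilde R\|\le\|E\oplus\tau_h(E)\Id_k\|.
\]
\item For any prescribed singular values of $E$, there is such an $\tilde A$ for which every rank $k$ CUR approximation with at most $h$ columns satisfies, in every unitarily invariant norm,
\[
\|\tilde A-\tilde CZ\tilde R\|\geq\|E\oplus\tau_{51h}(E)\Id_k\|.
\]
\end{enumerate}
\end{thmnum}

The coefficient of $E$ is one in both parts, so the theorem describes the excess over $\|E\|$ as well as the order of the error. The following consequence was known for $p=2$ \cite{BW}.

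\begin{cornum}[Corollary \ref{COR:Schatten}]
Let $n\geq2k$ and $k/n\le\eps\le1$. The number of columns and rows needed to guarantee $\|M-CZR\|_{S_p}^p\le(1+\eps)\|M-M_k\|_{S_p}^p$ with $\rank(Z)\le k$ for all $n\times n$ matrices $M$ is, up to universal constants,
\[
k/\eps\quad(1\le p\le2),\qquad n^{1-2/p}(k/\eps)^{2/p}\quad(2\le p<\infty).
\]
\end{cornum}

\subsection{The Truncated Intersection as Core}

If columns and rows may be selected and repeated, then the approximation in \eqref{EQ:HH} is itself nearly as good.

\begin{thmnum}[Theorem \ref{THM:Intersection}]\label{THM:IntroC}
Let $\tilde A=A+E$ with $\rank(A)\le k\le h$, and let $0<\eps\le1$. There is a selection with $O_\eps(h)$ distinct columns and rows for which
\[
\tilde A-\tilde C\tilde U_k^\dagger\tilde R\ \dom\ (1+\eps)\big(E\oplus\tau_h(E)\Id_{2k}\big).
\]
\end{thmnum}

Thus, with $O(k)$ distinct columns and rows and no hypothesis on $E$, the right-hand side of \eqref{EQ:HH} may be replaced by $(3+4\sqrt{n/k})\|E\|$ in every norm, and by $7\|E\|$ in the Schatten norms with $p\le2$.

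\subsection{Layout}

Section \ref{SEC:Notation} fixes notation. Section \ref{SEC:Perturbation} proves Theorem \ref{THM:IntroA} and Corollary \ref{COR:IntroA}, shows that they are sharp, and closes with their history. Section \ref{SEC:Selection} proves Theorems \ref{THM:IntroB} and \ref{THM:IntroC} and compares them with earlier selection results. The Appendix contains the proof of a known sparsification theorem used in Section \ref{SEC:Selection}.

\section{Notations}\label{SEC:Notation}

The field $\K$ is $\R$ or $\mathbb C$, and $[n]=\{1,\dots,n\}$. The letters $I$ and $J$ are reserved for row and column indices, so the identity matrix is written $\Id$ or $\Id_k$. Given $\tilde A=A+E\in\K^{m\times n}$, we set $\tilde C=\tilde A(:,J)$, $\tilde R=\tilde A(I,:)$, $\tilde U=\tilde A(I,J)$, and $U=A(I,J)$. Indices are distinct except in Section \ref{SEC:Intersection}. The range of $B$ is $\cR(B)$, its Moore--Penrose pseudoinverse is $B^\dagger$, and $P_\cX$ is the orthogonal projection onto a subspace $\cX$. The symbol $\oplus$ denotes the block diagonal sum, and $\preceq$ is the semidefinite order.

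Singular values $\sigma_1(B)\geq\sigma_2(B)\geq\cdots$ are extended by zeros. The matrix $B_k$ is the sum of the first $k$ terms of a fixed SVD of $B$, and $B_k^\dagger$ means $(B_k)^\dagger$. If $A=W_k\Sigma_kV_k^*$ is the compact SVD of a rank $k$ matrix, then
\[
\kappa_I:=\|W_k(I,:)^\dagger\|_2,\qquad\kappa_J:=\|V_k(J,:)^\dagger\|_2.
\]
We count singular values with
\[
\nu(B,t):=\#\{j:\sigma_j(B)>t\},\qquad t\geq0.
\]
Then $B\dom B'$ if and only if $\nu(B,t)\le\nu(B',t)$ for all $t\geq 0$. This relation is preserved by direct sums and by truncation.

The spectral, Frobenius, and Schatten $p$--norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_{S_p}$. An unadorned $\|\cdot\|$ is an arbitrary unitarily invariant norm. As in \cite{HH19}, it is given by one symmetric gauge function of the singular values, so it applies to matrices of all sizes.

\section{Perturbation Analysis for Arbitrary Columns and Rows}\label{SEC:Perturbation}

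Only the spans of the selected columns and rows matter in Theorem \ref{THM:IntroA}. We therefore fix a matrix $M\in\K^{m\times n}$ with SVD $M=\sum_i\sigma_iw_iv_i^*$, and subspaces $\cC\subset\K^m$ and $\cD\subset\K^n$. Call $X$ \textit{admissible} if $X=P_\cC XP_\cD$, and define the residuals
\[
F:=(\Id-P_\cC)M,\qquad F':=M(\Id-P_\cD).
\]
Subtracting an admissible matrix from $M$ does not change $F$ or $F'$. This lets us build the approximation one rank at a time. Earlier work is discussed in Section \ref{SEC:History}.

\subsection{Preliminaries from Matrix Analysis}

We use the following standard facts \cite{Bhatia}.
\begin{enumerate}[(a)]
\item $\nu(B+L,t)\le\nu(B,t)+\rank(L)$, and $\sigma_j(B+L)\le\sigma_j(B)+\|L\|_2$.
\item $\nu(B-B_k,t)=(\nu(B,t)-k)_+$. Together with (a), this gives $B-B_k\dom B-L$ whenever $\rank(L)\le k$.
\item $XBY\dom\|X\|_2\|Y\|_2\,B$.
\item If $B$ and $B'$ have orthogonal ranges and orthogonal row spaces, then $\nu(B+B',t)=\nu(B,t)+\nu(B',t)$.
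\end{enumerate}
We also need Parrott's completion theorem. Its real case follows from the complex one by taking real parts.

\begin{theorem}[\cite{Parrott}]\label{THM:Parrott}
For $B\in\K^{m\times n}$ and subspaces $\cX\subset\K^m$, $\cY\subset\K^n$, there is a matrix $X=P_\cX XP_\cY$ with
\[
\|B-X\|_2=\max\{\|(\Id-P_\cX)B\|_2,\ \|B(\Id-P_\cY)\|_2\}.
\]
\end{theorem}

\subsection{A Direct Sum Inequality}

The first lemma finds a subspace of $\cC$ which captures the first $k$ singular directions of $M$ and is exactly orthogonal to the other large ones.

\begin{lemma}\label{LEM:Subspace}
Let $\theta\geq\|(\Id-P_\cC)M\|_2$, and suppose that $d:=\nu(M,\theta)\geq k\geq1$. Then there is a $k$--dimensional subspace $\cX\subset\cC$, orthogonal to $w_{k+1},\dots,w_d$, such that
\begin{enumerate}[(i)]
\item $\|(\Id-P_\cX)(M-M_h+M_k)\|_2\le\max\{\theta,\sigma_{h+1}\}$ for $k\le h\le d$,
\item $\nu((\Id-P_\cX)M,t)\le\nu(M-M_k,t)$ for $t\geq\theta$.
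\end{enumerate}
\end{lemma}

\begin{proof}
Put $W=[w_1,\dots,w_d]$, $\Pi=\Id-WW^*$, and $T=M-M_d$. Since $TT^*\preceq\theta^2\Pi$, we may define
\[
D=\diag\Big(\sqrt{\sigma_i^2-\theta^2}\Big)_{i\le d},\qquad G=(\theta^2\Pi-TT^*)^{1/2}.
\]
Then $D$ is invertible, $GW=0$, and $MM^*-\theta^2\Id=WD^2W^*-G^2$. Every $y\in\cC^\perp$ satisfies $\|M^*y\|_2\le\theta\|y\|_2$, that is, $\|DW^*y\|_2\le\|Gy\|_2$. Hence $Gy\mapsto DW^*y$ is a well-defined contraction on $G\cC^\perp$. Extending it by zero on the orthogonal complement, we obtain $K\in\K^{d\times m}$ with $\|K\|_2\le1$ and $DW^*y=KGy$ for all $y\in\cC^\perp$.

The columns $x_1,\dots,x_d$ of $WD-GK^*$ are therefore orthogonal to $\cC^\perp$, so they lie in $\cC$. Since $W^*(WD-GK^*)=D$, they are linearly independent, and $x_i\perp w_j$ for distinct $i,j\le d$. Let $\cX$ be the span of $x_1,\dots,x_k$.

If $y\perp\cX$, then the first $k$ coordinates of $DW^*y$ and $KGy$ agree. Thus
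\[
\sum_{i\le k}(\sigma_i^2-\theta^2)|w_i^*y|^2\le\|Gy\|_2^2=\theta^2\|\Pi y\|_2^2-\|T^*y\|_2^2,
\]
and rearranging gives
\[
\|(M_k+T)^*y\|_2^2=\sum_{i\le k}\sigma_i^2|w_i^*y|^2+\|T^*y\|_2^2\le\theta^2\|y\|_2^2 .
\]
In other words, $\|(\Id-P_\cX)(M_k+T)\|_2\le\theta$. Now for $k\le h\le d$,
\[
(\Id-P_\cX)(M-M_h+M_k)=(M_d-M_h)+(\Id-P_\cX)(M_k+T).
\]
The range of the last term is orthogonal to $w_{k+1},\dots,w_d$, and its row space is orthogonal to $v_{k+1},\dots,v_d$. Fact (d) gives (i), and with $h=k$ it gives (ii).
\end{proof}

The next lemma spends one unit of rank. It costs only the $k$--th singular values of the two residuals, rather than their norms.

\begin{lemma}\label{LEM:Step}
Let $k\geq1$, $\eps>0$, $\alpha=\sigma_k(F)$, and $\beta=\sigma_k(F')$. There is an admissible $L$ of rank at most one such that for all $t\geq0$,
\begin{equation}\label{EQ:Step}
\nu(M-L,t)\le k-1+\nu(M-M_k,t)+\mathbf 1_{t<\alpha+\eps}+\mathbf 1_{t<\beta+\eps}.
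\end{equation}
\end{lemma}

\begin{proof}
Passing to adjoints if necessary, assume that $\alpha\geq\beta$. Put $h=\nu(M,\alpha)$. If $h<k$, then $L=0$ works: we have $\nu(M,t)\le k-1$ for $t\geq\alpha$, and $\nu(M,t)\le k+\nu(M-M_k,t)$ for all $t$. So assume that $k\le h$, and note that $h\le\nu(M,\beta)$.

Enlarge the two subspaces to
\[
\cC'=\cC+\cR(F_{k-1}),\qquad\cD'=\cD+\cR\big((F'_{k-1})^*\big).
\]
Then $(\Id-P_{\cC'})M=F-F_{k-1}$ has spectral norm $\alpha$, and likewise $M(\Id-P_{\cD'})$ has spectral norm $\beta$. Apply Lemma \ref{LEM:Subspace} to $(M,\cC',\alpha)$ and to $(M^*,\cD',\beta)$. We obtain $k$--dimensional subspaces $\cX\subset\cC'$ and $\cY\subset\cD'$, orthogonal to $w_{k+1},\dots,w_h$ and to $v_{k+1},\dots,v_h$, respectively. Put $M'=M-M_h+M_k$. Since $\sigma_{h+1}\le\alpha$ and $\beta\le\alpha$, part (i) of that lemma gives
\[
\|(\Id-P_\cX)M'\|_2\le\alpha,\qquad\|M'(\Id-P_\cY)\|_2\le\alpha.
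\]
By Theorem \ref{THM:Parrott}, there is an $X=P_\cX XP_\cY$ with $\|M'-X\|_2\le\alpha$.

This $X$ need not be admissible, but we can split off a rank one piece that is. As $\cC$ has codimension at most $k-1$ in $\cC'$, there is a unit vector $x\in\cX\cap\cC$. Similarly there is a unit vector $y\in\cY\cap\cD$. Write $X=Q_1\Theta Q_2^*$, where the columns of $Q_1$ and $Q_2$ are orthonormal bases of $\cX$ and $\cY$ beginning with $x$ and $y$. By adding a small multiple of $\Id_k$ to $\Theta$, we may assume that the cofactor of its $(1,1)$ entry is nonzero, while $\|M'-X\|_2\le\alpha+\eps$. (For $k=1$ the cofactor is $1$.) Then subtracting a suitable $\gamma\in\K$ from that entry makes $\Theta$ singular. The matrix $L=\gamma xy^*$ is admissible, and $\rank(X-L)\le k-1$.

We verify \eqref{EQ:Step} in three ranges. Let $t\geq\alpha+\eps$. Fact (d) applies to $M-X=(M_h-M_k)+(M'-X)$, so
\[
\nu(M-L,t)\le k-1+\nu(M-X,t)=k-1+\nu(M_h-M_k,t)\le k-1+\nu(M-M_k,t).
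\]
Next let $\beta\le t<\alpha+\eps$. Since $y\in\cY$, we have $M-L=M(\Id-P_\cY)+(M-L)P_\cY$, and the last term has rank at most $k$. Lemma \ref{LEM:Subspace}(ii) for $M^*$ gives $\nu(M-L,t)\le k+\nu(M-M_k,t)$. Finally, if $t<\beta$, then $\nu(M-L,t)\le1+\nu(M,t)\le k+1+\nu(M-M_k,t)$. In each range this implies \eqref{EQ:Step}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{THM:Sum}
For every $k\geq0$ there is an admissible $X$ of rank at most $k$ such that
\begin{equation}\label{EQ:Sum}
M-X\ \dom\ (M-M_k)\oplus F_k\oplus F'_k.
\end{equation}
If $\cC=\cR(C)$ and $\cD=\cR(R^*)$, then $X=CZR$, where $Z=C^\dagger XR^\dagger$ has rank at most $k$.
\end{theorem}

\begin{proof}
Fix $\eps>0$. We show by induction on $k$ that every $M$ has an admissible $X$ of rank at most $k$ with
\begin{equation}\label{EQ:Induction}
\nu(M-X,t)\le\nu(M-M_k,t)+\sum_{i=1}^k\big(\mathbf 1_{t<\sigma_i(F)+\eps}+\mathbf 1_{t<\sigma_i(F')+\eps}\big),\qquad t\geq0.
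\end{equation}
For $k=0$ take $X=0$. For $k\geq1$, take $L$ from Lemma \ref{LEM:Step} and put $B=M-L$. By (b) and \eqref{EQ:Step},
\[
\nu(B-B_{k-1},t)\le\nu(M-M_k,t)+\mathbf 1_{t<\sigma_k(F)+\eps}+\mathbf 1_{t<\sigma_k(F')+\eps}.
\]
The residuals of $B$ are again $F$ and $F'$. If $X'$ is given by the induction hypothesis for $B$ and $k-1$, then $X=L+X'$ satisfies \eqref{EQ:Induction}.

By \eqref{EQ:Induction}, each singular value of $M-X$ exceeds the corresponding one on the right of \eqref{EQ:Sum} by at most $\eps$. In particular, these matrices $X$ remain bounded as $\eps\to0$. The admissible matrices of rank at most $k$ form a closed set, so any limit point has the required properties. The last assertion holds because $CC^\dagger=P_\cC$ and $R^\dagger R=P_\cD$.
\end{proof}

\subsection{Perturbation Estimates}

For a noisy low-rank matrix, each summand in \eqref{EQ:Sum} is controlled by the noise.

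\begin{corollary}\label{COR:PB}
Given $\tilde A$, $I$, $J$, and $k\geq1$, there is a core $Z$ of rank at most $k$ with the following property. Whenever $\tilde A=A+E$ and $\rank(U)=\rank(A)=k$,
\[
\tilde A-\tilde CZ\tilde R\ \dom\ E\oplus\kappa_IE_k\oplus\kappa_JE_k.
\]
Consequently $\|A-\tilde CZ\tilde R\|\le\|E\|+\|E\oplus\kappa_IE_k\oplus\kappa_JE_k\|$. In particular,
\begin{align*}
\|A-\tilde CZ\tilde R\|_{S_p}&\le\big(1+(1+\kappa_I^p+\kappa_J^p)^{1/p}\big)\|E\|_{S_p},\\
\|A-\tilde CZ\tilde R\|_2&\le\big(1+\max\{\kappa_I,\kappa_J\}\big)\|E\|_2.
\end{align*}
\end{corollary}

\begin{proof}
Apply Theorem \ref{THM:Sum} with $M=\tilde A$, $\cC=\cR(\tilde C)$, and $\cD=\cR(\tilde R^*)$. By (b), $\tilde A-\tilde A_k\dom E$. Let $S=\Id_n(:,J)$. Since $\rank(U)=k$, the matrix $V_k^*S$ has full row rank, so $\Phi=S(V_k^*S)^\dagger V_k^*$ is a nonzero idempotent with $A\Phi=A$ and $\|\Phi\|_2=\kappa_J$. Any nonzero idempotent satisfies $\|\Id-\Phi\|_2\le\|\Phi\|_2$ \cite{Szyld}. As $\cR(\tilde A\Phi)\subset\cC$,
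\[
F=(\Id-P_\cC)\tilde A(\Id-\Phi)=(\Id-P_\cC)E(\Id-\Phi)\ \dom\ \kappa_JE.
\]
The same argument for adjoints gives $F'\dom\kappa_IE$. This proves the first claim, and the others follow from the triangle inequality.
\end{proof}

\subsection{Sharpness}

By (b) and (c), every admissible $X$ of rank at most $k$ satisfies
\[
M-M_k\dom M-X,\qquad F\dom M-X,\qquad F'\dom M-X.
\]
So the largest singular values of the two sides of \eqref{EQ:Sum} are always equal. The next example shows that all three losses can occur together. It uses the pinching inequality \cite{Bhatia}: keeping only the diagonal blocks of a block matrix, or only the antidiagonal blocks, does not increase a unitarily invariant norm.

\begin{example}\label{EX:Sum}
Let $B$ be any square matrix, let $D_1,D_2$ be any $k\times k$ matrices, and put
\[
M=\begin{bmatrix}\lambda\Id_k&0&D_2\\0&B&0\\D_1&0&0\end{bmatrix}.
\]
Let $\cC$ and $\cD$ be spanned by the first two blocks of coordinates. Then $F$ and $F'$ have the singular values of $D_1$ and $D_2$. Placing $D_1D_2/\lambda$ in the last diagonal block turns $M$ into the direct sum of $B$ and a rank $k$ matrix whose nonzero singular values are at least $\lambda$. Hence the singular values of $M-M_k$ tend to those of $B$ as $\lambda\to\infty$.

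Suppose that $X$ is admissible, $\rank(X)\le k$, and $M-X$ stays bounded. Then $X_{11}=\lambda\Id_k+O(1)$ and $X_{12},X_{21}=O(1)$, so $X_{22}=X_{21}X_{11}^{-1}X_{12}\to0$. Pinching gives $\|M-X\|\geq\|B\oplus D_1\oplus D_2\|-o(1)$.
\end{example}

\begin{example}\label{EX:Kappa}
Let $\varphi,\psi\in[0,\pi/2)$ and $D\in\K^{k\times k}$. Put
\[
W=\begin{bmatrix}\cos\varphi\,\Id_k\\ \sin\varphi\,\Id_k\end{bmatrix},\qquad W_\perp=\begin{bmatrix}\sin\varphi\,\Id_k\\-\cos\varphi\,\Id_k\end{bmatrix},
\]
and define $V,V_\perp$ in the same way from $\psi$. Take $A=\lambda WV^*$, $E=W_\perp DV_\perp^*$, and $I=J=[k]$, so that $\kappa_I=\sec\varphi$ and $\kappa_J=\sec\psi$. In the bases $[W,W_\perp]$ and $[V,V_\perp]$,
\[
\tilde CZ\tilde R=\begin{bmatrix}\Id_k\\ \lambda^{-1}\tan\psi\,D\end{bmatrix}Y\begin{bmatrix}\Id_k&\lambda^{-1}\tan\varphi\,D\end{bmatrix},\qquad Y=\lambda^2\cos\varphi\cos\psi\,Z.
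\]
A bounded error as $\lambda\to\infty$ forces $Y=\lambda\Id_k+O(1)$. By pinching, every core then satisfies
\[
\|A-\tilde CZ\tilde R\|\geq\big\|(\kappa_I^2-1)^{1/2}E\oplus(\kappa_J^2-1)^{1/2}E\big\|-o(1).
\]
So Corollary \ref{COR:PB} is asymptotically exact in every norm as $\max\{\kappa_I,\kappa_J\}\to\infty$. For $Z=\tilde U^{-1}$ one finds $Y=\lambda\Id_k-\tan\varphi\tan\psi\,D+o(1)$, and the error is at least $(\kappa_I^2-1)^{1/2}(\kappa_J^2-1)^{1/2}\|E\|-o(1)$.
\end{example}

\subsection{History}\label{SEC:History}

Spectral norm bounds in terms of $\kappa_I$ and $\kappa_J$ go back to Goreinov, Tyrtyshnikov, and Zamarashkin \cite{GTZ}, and were refined in \cite{OZ}. After \cite{HH19}, Hamm and Huang \cite{HH21} lowered the coefficient $6$ in \eqref{EQ:HH} to $4$. Huang \cite{Huang} recently computed the derivative of the map $\tilde A\mapsto\tilde C\tilde U_k^\dagger\tilde R$, which lowers it to $1$ at first order. The end of Example \ref{EX:Kappa} is an instance of that formula. The closest results to Corollary \ref{COR:PB} are \cite[Theorems 4.1 and 4.9]{HH21}. They also allow arbitrary noise and use cores that depend on all of $\tilde A$. Their constants are $\kappa_I+\kappa_J+3$ with no rank constraint, and $2\kappa_I+2\kappa_J+3$ at rank $k$. Even the crudest consequence of Corollary \ref{COR:PB}, the constant $\kappa_I+\kappa_J+2$ at rank $k$, is smaller than both.

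The problem of minimizing $\|M-CZR\|$ subject to $\rank(Z)\le k$ is solved in the Frobenius norm by Friedland and Torokhti \cite{FT}, and in the spectral norm by Sou and Rantzer \cite{SR}. We claim no novelty for what \eqref{EQ:Sum} says about the largest singular value. The contraction in Lemma \ref{LEM:Subspace} comes from the factorization argument of Douglas \cite{Douglas}, and bounds on the singular values of completions without a rank constraint appear in \cite{GRSW}. Wang, Li, and Lim \cite{WLL} show that the constrained problem has no minimizer common to all unitarily invariant norms in general. Theorem \ref{THM:Sum} instead provides a single matrix which meets a sharp bound in all of them. To our knowledge, this inequality is new.

\section{Column and Row Selection}\label{SEC:Selection}

Theorem \ref{THM:Sum} turns any spectral norm guarantee for column selection into a CUR guarantee in all norms, with the columns and the rows chosen independently of each other. In this section we show that nothing is lost by doing so, apart from a constant factor in the number of columns and rows.

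\subsection{The Upper Bound}

We use the following form of the sparsification theorem of Batson, Spielman, and Srivastava \cite{BSS}. It is a special case of a result of Chkifa, Dolbeault, Krieg, and Ullrich, and Appendix \ref{SEC:Appendix} gives a proof.

\begin{theorem}[{\cite[Theorem 3]{CDKU}}]\label{THM:BSS}
Let $Q\in\K^{m\times d}$ have orthonormal columns, let $B$ be a matrix with $m$ rows, and let $s>d\geq1$ be an integer. There is a nonnegative diagonal matrix $D$ with at most $s$ nonzero entries such that
\[
\sigma_d(DQ)\geq1-\sqrt{d/s},\qquad\|DB\|_2\le\|B\|_2+\|B\|_F/\sqrt s.
\]
\end{theorem}

Two elementary estimates will be used twice. First, since $\sigma_i(M)\geq\sigma_{2g+1}(M)$ for $g<i\le2g$,
\begin{equation}\label{EQ:Tail}
\|M-M_{2g}\|_2^2+\frac{\|M-M_{2g}\|_F^2}{g}\le\tau_g(M)^2.
\end{equation}
Second, suppose that $\tilde A=A+E$ with $\rank(A)\le h$, and that $g\geq2h$. Then $A+E_h$ has rank at most $g$, so
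\begin{equation}\label{EQ:Transfer}
\tau_g(\tilde A)\le\sqrt{h/g}\;\tau_h(E).
\end{equation}
The next proposition is a matrix version of the sampling bounds in \cite{DKU} and \cite[Corollary 12]{CDKU}; see also \cite{CNW}.

\begin{proposition}\label{PROP:Columns}
For every matrix $M$ and integer $g\geq1$, there is a submatrix $C$ of at most $4g$ columns with $\|M-CC^\dagger M\|_2\le4\tau_g(M)$.
\end{proposition}

\begin{proof}
If $\rank(M)\le2g$, choose columns spanning $\cR(M)$. Otherwise, let $V$ hold the first $2g$ right singular vectors, and put $T=M-M_{2g}$ and $\tau=\tau_g(M)$. Apply Theorem \ref{THM:BSS} with $Q=V$, $B=T^*$, and $s=4g$, and select the columns in the support of $D$. By \eqref{EQ:Tail} and Cauchy--Schwarz, $\|T\|_2\le\tau$ and
\[
\|TD\|_2\le\|T\|_2+\frac{\|T\|_F}{2\sqrt g}\le\frac{\sqrt5}2\tau.
\]
Put $H=(V^*D)^\dagger V^*$. Then $\cR(MDH)\subset\cR(C)$ and $M-MDH=T-TDH$. The last two terms have orthogonal row spaces, so
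\[
\|M-CC^\dagger M\|_2^2\le\|T\|_2^2+\|TD\|_2^2\|H\|_2^2\le\Big(1+\frac{5/4}{(1-2^{-1/2})^2}\Big)\tau^2\le16\tau^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{THM:Upper}
Let $\tilde A\in\K^{m\times n}$, and let $1\le k\le h$ and $g\geq2h$ be integers. There are index sets with $|I|,|J|\le4g$ and a core $Z$ of rank at most $k$ such that, whenever $\tilde A=A+E$ with $\rank(A)\le k$,
\[
\tilde A-\tilde CZ\tilde R\ \dom\ E\oplus4\sqrt{h/g}\;\tau_h(E)\Id_{2k}.
\]
In particular, at most $256h$ columns and $256h$ rows give
\[
\|\tilde A-\tilde CZ\tilde R\|\le\|E\oplus\tau_h(E)\Id_k\|
\]
in all unitarily invariant norms at once.
\end{theorem}

\begin{proof}
Choose $J$ and $I$ by applying Proposition \ref{PROP:Columns} to $\tilde A$ and to $\tilde A^*$. By \eqref{EQ:Transfer}, both residuals have spectral norm at most $4\sqrt{h/g}\,\tau_h(E)$. Since $\tilde A-\tilde A_k\dom E$, Theorem \ref{THM:Sum} gives the first claim. For the second, take $g=64h$ and note that $E\oplus\frac\tau2\Id_{2k}$ is the average of $E\oplus\tau\Id_k\oplus0$ and $E\oplus0\oplus\tau\Id_k$.
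\end{proof}

\subsection{The Lower Bound}

The following theorem holds however many rows are used and however the core is chosen. As in the Frobenius norm lower bounds of \cite{DV,BDM}, the columns are divided into $k$ classes, half of which receive few samples. The new points are that the spectrum is arbitrary and that the excess error is bounded in every norm.

\begin{theorem}\label{THM:Lower}
Let $1\le k\le s$ and $e_1\geq\dots\geq e_N>0$. There is a real square matrix $\tilde A$ of order $N+k$ such that $E=\tilde A-\tilde A_k$ has nonzero singular values $e_1,\dots,e_N$, and
\[
\|\tilde A-X\|\geq\|E\oplus\tau_{51s}(E)\Id_k\|
\]
for every unitarily invariant norm, every $J$ with $|J|\le s$, and every $X$ with $\rank(X)\le k$ and $\cR(X)\subset\cR(\tilde A(:,J))$.
\end{theorem}

\begin{proof}
Put $h=51s$. If $N\le h$, then $\tau_h(E)=0$, and the claim follows from (b) for a diagonal $\tilde A$. So let $N>h$. By continuity there is a $\theta>0$ with $\sum_{i\le N}\min\{e_i/\theta,1\}^2=h$. This forces $e_{h+1}<\theta$, and so $h\theta^2\geq\sum_{i>h}e_i^2$. It therefore suffices to prove the bound with $\theta$ in place of $\tau_h(E)$.

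\textit{The construction.} Let $n=N+k$. Put $f_i=\min\{e_i,\theta\}$ for $i\le N$ and $f_i=f_N$ for $N<i\le n$, and let $D=\diag(f_1,\dots,f_n)$. For $b\in[k]$, let $\Lambda_b$ be the set of $i\in[n]$ congruent to $b$ modulo $k$, and let $\mu_b=\sum_{i\in\Lambda_b}f_i^2$. Since $f$ is nonincreasing, $\mu_1\geq\dots\geq\mu_k\geq\mu_1-\theta^2$. Also $\mu_1\geq h\theta^2/k$. Hence
\begin{equation}\label{EQ:Mass}
\mu_b\geq(h-k)\theta^2/k\geq50s\theta^2/k,\qquad b\in[k].
\end{equation}
Define $V\in\R^{n\times k}$ by $V_{ib}=f_i/\sqrt{\mu_b}$ for $i\in\Lambda_b$, and $V_{ib}=0$ otherwise. Its columns are orthonormal. The matrix $T=D(\Id-VV^*)$ has nullspace $\cR(V)$, and $\sigma_i(T)\le f_i$. Let $Y\in\R^{n\times N}$ hold its first $N$ right singular vectors in order, so that $[V,Y]$ is orthogonal. With $\Sigma=\diag(e_1,\dots,e_N)$, set
\[
\tilde A=\begin{bmatrix}\lambda V^*\\ \Sigma Y^*\end{bmatrix},\qquad\lambda=\max\Big\{e_1+k\theta,\ 8\sqrt{\theta^2+e_1^2}\Big\}.
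\]
The singular values of $\tilde A$ are $\lambda$, repeated $k$ times, followed by $e_1,\dots,e_N$.

\textit{Reduction to one integral.} Given $X$, put $\cX=\cR(X)$ and $F=(\Id-P_\cX)\tilde A$. By (b) and (c), we have $F\dom\tilde A-X$ and $E\dom F\dom\tilde A$. Therefore
\[
\xi(t):=\nu(F,t)-\nu(E,t)\in[0,k],\qquad t\geq0.
\]
We claim that
\begin{equation}\label{EQ:Claim}
\int_0^\infty\xi(t)\,dt\geq k\theta.
\end{equation}
Granting this, the bounds $0\le\xi\le k$ give, for every $u\geq0$,
\[
\sum_j(\sigma_j(F)-u)_+-\sum_j(e_j-u)_+=\int_u^\infty\xi(t)\,dt\geq k(\theta-u)_+ .
\]
The sum of the $\ell$ largest singular values of a matrix $B$ equals $\min_{u\geq0}\{\ell u+\sum_j(\sigma_j(B)-u)_+\}$. So each such sum is at least as large for $F$ as for $E\oplus\theta\Id_k$. The Fan dominance theorem \cite{Bhatia} then gives $\|F\|\geq\|E\oplus\theta\Id_k\|$ in every unitarily invariant norm, as required.

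\textit{Proof of \eqref{EQ:Claim}.} If some unit vector supported on the first $k$ coordinates is orthogonal to $\cX$, then $\|F\|_2\geq\lambda$. In that case $\xi\geq1$ on $[e_1,\lambda)$, and \eqref{EQ:Claim} holds. Otherwise, restriction to the first $k$ coordinates maps $\cX$ bijectively onto $\K^k$. Hence $\cX=\cR(\tilde AG)$ for some $G\in\K^{n\times k}$ whose rows outside $J$ vanish and which satisfies $V^*G=\Id_k$. Put
\[
K=\Sigma Y^*G,\qquad\Gamma=K^*(\theta^2\Id+\Sigma^2)^{-1}K.
\]
Since $e_i^2/(\theta^2+e_i^2)\geq f_i^2/(2\theta^2)\geq\sigma_i(T)^2/(2\theta^2)$, we have
\begin{equation}\label{EQ:Gamma}
\Gamma\succeq\frac{1}{2\theta^2}(TG)^*(TG).
\end{equation}

At least $k/2$ indices $b$ satisfy $|J\cap\Lambda_b|\le2s/k$. Let $a\in\K^k$ be supported on these indices, and put $z=Ga$. From $V^*z=a$ we get $a_b\sqrt{\mu_b}=\sum_{i\in J\cap\Lambda_b}f_iz_i$. By Cauchy--Schwarz and \eqref{EQ:Mass}, $\sum_{i\in\Lambda_b}|f_iz_i|^2\geq25\theta^2|a_b|^2$ for every $b$. Thus
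\[
\|TGa\|_2=\|Dz-DVa\|_2\geq5\theta\|a\|_2-\theta\|a\|_2=4\theta\|a\|_2.
\]
By \eqref{EQ:Gamma}, at least $k/2$ eigenvalues of $\Gamma$ are at least $8$.

The columns of $B=\begin{bmatrix}-K^*/\lambda\\ \Id_N\end{bmatrix}$ form a basis of $\cX^\perp$, and
\[
B^*B=\Id+KK^*/\lambda^2,\qquad B^*\tilde A\tilde A^*B=\Sigma^2+KK^*.
\]
So $F$ has rank $N$, and its squared nonzero singular values are the eigenvalues of $(B^*B)^{-1}(\Sigma^2+KK^*)$. Moreover $B^*B\succeq\Id$, and $K^*K/\lambda^2\preceq\Gamma/64$ by the choice of $\lambda$. It follows that
\[
\prod_{j=1}^N\frac{\theta^2+\sigma_j(F)^2}{\theta^2+e_j^2}
=\frac{\det(\theta^2B^*B+\Sigma^2+KK^*)}{\det(\theta^2\Id+\Sigma^2)\det(B^*B)}
\geq\frac{\det(\Id+\Gamma)}{\det(\Id+\Gamma/64)}\geq8^{k/2}.
\]
In the last step we used that $(1+x)/(1+x/64)$ is increasing, with value $1$ at $x=0$ and value $8$ at $x=8$. Taking logarithms,
\[
k\le\frac k2\log8\le\int_0^\infty\xi(t)\frac{2t}{\theta^2+t^2}\,dt\le\frac1\theta\int_0^\infty\xi(t)\,dt.
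\]
This proves \eqref{EQ:Claim}.
\end{proof}

\subsection{Relative Error Bounds in Schatten Norms}

\begin{corollary}\label{COR:Schatten}
Let $1\le p<\infty$, $n\geq2k\geq2$, and $k/n\le\eps\le1$. Let $s$ be the least integer such that every $M\in\K^{n\times n}$ has at most $s$ columns $C$, at most $s$ rows $R$, and a core $Z$ of rank at most $k$ with
\[
\|M-CZR\|_{S_p}^p\le(1+\eps)\|M-M_k\|_{S_p}^p.
\]
Put $s_*=k/\eps$ if $p\le2$, and $s_*=n^{1-2/p}(k/\eps)^{2/p}$ if $p\geq2$. Then
\[
s_*/204\le s\le512s_*.
\]
Moreover, a single approximation attains the upper bound for all $p\in[1,2]$.
\end{corollary}

\begin{proof}
Note that $k\le s_*\le n$. Put $h=\lceil s_*\rceil$ and $E=M-M_k$. If $p\le2$, then
\[
\|E-E_h\|_F^2\le\sigma_{h+1}(E)^{2-p}\|E\|_{S_p}^p\le h^{1-2/p}\|E\|_{S_p}^2.
\]
If $p\geq2$, then $\|E-E_h\|_F^2\le n^{1-2/p}\|E\|_{S_p}^2$ by H\"older's inequality. In both cases $k\tau_h(E)^p\le\eps\|E\|_{S_p}^p$. Theorem \ref{THM:Upper} gives $s\le256h\le512s_*$, and also the last assertion.

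For the lower bound, matrices of rank $k$ show that $s\geq k$. If $102s>n-k$, then $s>n/204\geq s_*/204$. Otherwise, apply Theorem \ref{THM:Lower} with $e_1=\dots=e_N=1$, where $102s\le N\le n-k$. Pad the matrix with zeros to order $n$; deleting the padding from an approximation cannot increase its error. Here $\tau_{51s}(E)^2\geq N/(102s)$, so
\[
k\Big(\frac N{102s}\Big)^{p/2}\le\eps N.
\]
For $p\le2$, the choice $N=102s$ gives $s\geq s_*/102$. For $p\geq2$, the choice $N=n-k\geq n/2$ gives $s\geq s_*/204$.
\end{proof}

\subsection{Selection for the Truncated Intersection}\label{SEC:Intersection}

We return to the core $\tilde U_k^\dagger$ of \eqref{EQ:HH}. Here $I$ and $J$ are lists in which an index may be repeated. Repetitions act as weights, so we count distinct entries and do not bound the multiplicities. Following \cite{DMM,PN}, we choose the columns first and then fit the rows to their span.

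\begin{lemma}\label{LEM:Lists}
Let $0<\delta\le1$. Let $Q$ have $m$ rows and $d'$ orthonormal columns, where $1\le d'\le d$. Let $F$ have $m$ rows, with $\|F\|_2\le\theta$ and $\|F\|_F^2\le d\theta^2$. Then there are a list $I$ with at most $\lceil16d/\delta^2\rceil$ distinct entries and a positive multiple $\Omega$ of $\Id_m(I,:)$ such that
\[
\sigma_{d'}(\Omega Q)\geq1,\qquad\|\Omega Q\|_2\le1+\delta,\qquad\|\Omega F\|_2\le4\theta.
\]
\end{lemma}

\begin{proof}
Let $B=[Q,\ (\Id-QQ^*)F/\theta]$, omitting the second block if $\theta=0$. Then $\|B\|_2=1$ and $\|B\|_F^2\le2d$. Theorem \ref{THM:BSS} with $s=\lceil16d/\delta^2\rceil$ gives
\[
\frac{\|DB\|_2}{\sigma_{d'}(DQ)}\le\frac{1+\sqrt2\,\delta/4}{1-\delta/4}<1+\delta.
\]
The ratio on the left is continuous in $D$ and invariant under scaling. So we may assume that $D^2$ has integer entries, with the same support and with the ratio still below $1+\delta$. Let $I$ contain each $i$ exactly $D_{ii}^2$ times, and put $\Omega=\Id_m(I,:)/\sigma_{d'}(DQ)$. Then $\Omega^*\Omega=D^2/\sigma_{d'}(DQ)^2$, so $\sigma_{d'}(\Omega Q)=1$ and $\|\Omega B\|_2\le1+\delta$. Finally, $\|\Omega F\|_2\le\|\Omega Q\|_2\|F\|_2+\theta\|\Omega B\|_2\le4\theta$.
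\end{proof}

\begin{theorem}\label{THM:Intersection}
Let $\tilde A\in\K^{m\times n}$, $1\le k\le h$, and $0<\eps\le1$. There are lists $J$ and $I$, with $O(h/\eps^4)$ and $O(h/\eps^6)$ distinct entries respectively, such that whenever $\tilde A=A+E$ with $\rank(A)\le k$,
\[
\tilde A-\tilde C\tilde U_k^\dagger\tilde R\ \dom\ (1+\eps)\big(E\oplus\tau_h(E)\Id_{2k}\big).
\]
The implied constants are universal.
\end{theorem}

\begin{proof}
Assume that $\tilde A\neq0$. Put $\delta=\eps/6$, $g=\lceil(66/\eps)^2\rceil h$, $\tau=\tau_g(\tilde A)$, and $T=\tilde A-\tilde A_{2g}$. Let $V$ hold the first $\min\{2g,\rank(\tilde A)\}$ right singular vectors of $\tilde A$.

By \eqref{EQ:Tail}, Lemma \ref{LEM:Lists} applies to $V$ and $T^*$ with $d=2g$ and $\theta=\tau$. It gives a list $J$ with at most $c=\lceil32g/\delta^2\rceil$ distinct entries and a positive multiple $S$ of $\Id_n(:,J)$. Put $\hat C=\tilde AS$ and $H=(V^*S)^\dagger V^*$, so that $\|H\|_2\le1$. Since $\hat C=\tilde A_{2g}V(V^*S)+TS$,
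\begin{equation}\label{EQ:Chat}
\sigma_j(\hat C)\le(1+\delta)\sigma_j(\tilde A)+4\tau\qquad\text{for all }j.
\end{equation}
The matrix $F:=\tilde A-\hat CH=T-TSH$ satisfies $\|F\|_2\le5\tau$. As $\rank(H)\le2g$, it also satisfies $\|F\|_F\le\sqrt g\,\tau+4\sqrt{2g}\,\tau\le5\sqrt c\,\tau$.

Next let the columns of $Q$ be an orthonormal basis of $\cR(\hat C)$; there are at most $c$ of them. Apply Lemma \ref{LEM:Lists} to $Q$ and $F$ with $d=c$ and $\theta=5\tau$. This gives a list $I$ with at most $\lceil16c/\delta^2\rceil$ distinct entries, and a matrix $\Omega$ with $\|\Omega F\|_2\le20\tau$. Put $\hat U=\Omega\hat C$ and $L=Q(\Omega Q)^\dagger$. Then
\[
\hat C=L\hat U,\qquad\|L\|_2\le1,\qquad\hat U=(\Omega Q)Q^*\hat C\ \dom\ (1+\delta)\hat C.
\]
The scalar factors in $S$ and $\Omega$ cancel, so $X:=\tilde C\tilde U_k^\dagger\tilde R=\hat C\hat U_k^\dagger\Omega\tilde A$. Substituting $\tilde A=\hat CH+F$ gives
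\[
\tilde A-X=L(\hat U-\hat U_k)H+F-L\hat U\hat U_k^\dagger\Omega F.
\]
Here $\hat U\hat U_k^\dagger$ is an orthogonal projection, which is why no lower bound on $\sigma_k(\tilde U)$ is needed. By \eqref{EQ:Chat},
\[
\sigma_j(\tilde A-X)\le\sigma_{k+j}(\hat U)+25\tau\le(1+\delta)^2\sigma_{k+j}(\tilde A)+33\tau.
\]
Now $\sigma_{k+j}(\tilde A)\le\sigma_j(E)$ and $(1+\delta)^2\le1+\eps/2$, while $33\tau\le\eps\tau_h(E)/2$ by \eqref{EQ:Transfer}. Hence
\[
\sigma_j(\tilde A-X)\le(1+\eps)\max\{\sigma_j(E),\tau_h(E)\}.
\]
This gives $\nu(\tilde A-X,t)\le\nu((1+\eps)E,t)$ for $t\geq(1+\eps)\tau_h(E)$. For smaller $t$, the bound $\rank(A-X)\le2k$ gives $\nu(\tilde A-X,t)\le\nu(E,t)+2k$. Together these prove the theorem.
\end{proof}

\begin{remark}\label{REM:Constants}
Take $\eps=1$. Then $O(h)$ distinct columns and rows give
\[
\|A-\tilde C\tilde U_k^\dagger\tilde R\|\le3\|E\|+4\tau_h(E)\|\Id_k\|.
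\]
Since $\tau_h(E)\le\sqrt{n/h}\,\sigma_{h+1}(E)$ and $\sigma_{h+1}(E)\|\Id_k\|\le\|E\|$, the right-hand side is at most $(3+4\sqrt{n/h})\|E\|$. In the Schatten norms with $p\le2$ it is at most $7\|E\|$, by the first estimate in the proof of Corollary \ref{COR:Schatten}. The second term is necessary. Indeed, for the matrices of Theorem \ref{THM:Lower} and $A=\tilde A_k$, every rank $k$ approximation $X$ from $s$ distinct columns has $\|A-X\|\geq\tau_{51s}(E)\|\Id_k\|-\|E\|$. We do not claim that the powers of $\eps$ in Theorem \ref{THM:Intersection} are optimal.
\end{remark}

\subsection{Comparison with Earlier Selection Results}

Table \ref{TAB:Relative} lists sample sizes for rank $k$ approximation with relative error $1+\eps$, for fixed $p$. Boutsidis and Woodruff \cite{BW} settled the order in the Frobenius norm. For other Schatten norms, the closest work we know is that of Li and Woodruff \cite{LW}, whose algorithm finds a rank $k$ approximation in the span of sampled rows. That is a one-sided problem, and the adjoint form of Theorem \ref{THM:Lower} applies to it as well. Both papers also give fast algorithms, which we have not attempted.

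\begin{table}[ht]
\centering
\small
\caption{Sample sizes for relative error $1+\eps$ at rank $k$. The symbol $\tilde O$ hides logarithmic factors.}\label{TAB:Relative}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
Norm & Selection & Sample size & Reference\\ \hline\hline
$S_2$ & columns and rows & $\Theta(k/\eps)$ & \cite{BW}\\ \hline
$S_p$, $1\le p<2$ & rows & $\tilde O(k^{2/p}/\eps^{1+4/p})$ & \cite{LW}\\ \hline
$S_p$, $p>2$ & rows & $\tilde O(n^{1-2/p}k^{2/p}/\eps^{2+2/p})$ & \cite{LW}\\ \hline
all $S_p$, $1\le p\le2$ & columns and rows & $\Theta(k/\eps)$ & Corollary \ref{COR:Schatten}\\ \hline
$S_p$, $p>2$ & columns and rows & $\Theta(n^{1-2/p}(k/\eps)^{2/p})$ & Corollary \ref{COR:Schatten}\\ \hline
\end{tabular}
\end{table}

For cores built from the intersection, $s$ columns and rows of maximal volume give a constant of order $1+k(n-s)/(s-k+1)$. This holds in the spectral norm for a thresholded core \cite{OZ}, and for $\tilde U_k^\dagger$ when the noise is small \cite{HH19,HH21}. In the Frobenius norm, exactly $k$ columns and rows give the factor $k+1$ \cite{ZO}, and a weighted intersection of size polynomial in $k/\eps$ gives $1+\eps$ with no rank constraint \cite{DMM}. Theorem \ref{THM:Intersection} also uses oversampling and weights. It keeps the rank at $k$, uses $O(k)$ distinct columns and rows for fixed $\eps$, and gives a constant of optimal order in every unitarily invariant norm.

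\appendix

\section{Proof of Theorem \ref{THM:BSS}}\label{SEC:Appendix}

The argument is the barrier method of \cite{BSS}, in the two-family form of \cite{BDM}, with the upper potential of \cite{CDKU}.

\begin{proof}[Proof of Theorem \ref{THM:BSS}]
We may assume that $B\neq0$, since the weights obtained for $B=Q$ also serve for $B=0$. Let $a_i^*$ and $b_i^*$ be the rows of $Q$ and $B$. Put $\Gamma=B^*B$, $\rho=\sqrt{d/s}<1$, and
\[
\beta=\|B\|_2+\frac{\|B\|_F}{\sqrt s},\qquad\eta=\frac{\beta\|B\|_2}{1-\rho},\qquad\zeta=\frac{\beta\sqrt s\,\|B\|_F}{1-\rho}.
\]
Then $\|B\|_2^2/\eta+\|B\|_F^2/\zeta=1-\rho$. Starting from $G=\sqrt{sd}\,\Id_d$ and $H=\zeta\Id$, we make $s$ updates of the form
\[
G\mapsto G-\Id+\omega a_ia_i^*,\qquad H\mapsto H+\eta\Id-\omega b_ib_i^*,\qquad\omega>0,
\]
while preserving the conditions
\begin{equation}\label{EQ:Barrier}
G\succ0,\quad H\succ0,\quad\tr(G^{-1})\le\rho,\quad\tr(\Gamma H^{-1})\le\|B\|_F^2/\zeta.
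\end{equation}
These hold at the start. They imply $G\succ\Id$, so $X=(G-\Id)^{-1}$ and $Y=(H+\eta\Id)^{-1}$ are positive definite. By the Sherman--Morrison formula, an update preserves \eqref{EQ:Barrier} provided that $u_i<1/\omega\le\ell_i$, where
\[
\ell_i=\frac{a_i^*X^2a_i}{\tr(X-G^{-1})}-a_i^*Xa_i,\qquad u_i=\frac{b_i^*Y\Gamma Yb_i}{\tr(\Gamma(H^{-1}-Y))}+b_i^*Yb_i\geq0.
\]

Let $\Delta=\tr(X-G^{-1})=\tr(XG^{-1})$. Then $\tr(X^2)=\Delta+\tr(X^2G^{-1})$, and by Cauchy--Schwarz, $\Delta^2\le\tr(G^{-1})\tr(X^2G^{-1})<\tr(X^2G^{-1})$. Hence
\[
\sum_i\ell_i=\frac{\tr(X^2)}\Delta-\tr(X)>1+\Delta-\tr(X)=1-\tr(G^{-1})\geq1-\rho.
\]
On the other hand, $H^{-1}-Y\succeq\eta Y^2$ and $\tr(\Gamma Y\Gamma Y)\le\|B\|_2^2\tr(\Gamma Y^2)$, so
\[
\sum_iu_i\le\frac{\|B\|_2^2}\eta+\tr(\Gamma H^{-1})\le1-\rho.
\]
Thus $u_i<\ell_i$ for some $i$, and we update with this $i$ and $\omega=1/\ell_i$.

After $s$ updates, let $\omega_i$ be the total weight given to the index $i$. Positivity of $G$ and $H$ gives
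\[
\sum_i\omega_ia_ia_i^*\succeq s(1-\rho)\Id,\qquad\sum_i\omega_ib_ib_i^*\preceq(\zeta+s\eta)\Id=\frac{s\beta^2}{1-\rho}\Id.
\]
The diagonal matrix with $D_{ii}^2=(1-\rho)\omega_i/s$ has the required properties.
\end{proof}

\end{document}
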